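\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Observation}[Theorem]{Observation}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\fluid}{\overline{\mathsf{Opt}}}
\newcommand{\alg}{\mathsf{Alg}}
\newcommand{\On}{\mathsf{On}}
\newcommand{\Off}{\mathsf{Off}}
\newcommand{\Rf}{\mathsf{Ref}}
\newcommand{\sspi}{\textsf{SSPI}}
\newcommand{\psample}{$p$-\textsf{Sample}}
\newcommand{\preview}{$p$-\textsf{Preview}}
\DeclareMathOperator{\conv}{conv}
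\DeclareMathOperator{\viol}{viol}

\title{\textbf{Online Allocation using Random Halves of the Sample}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faw, Singla, and Wang proved that a few samples suffice for
$(1\pm\eps)$-competitive Online Resource Allocation and Online Load Balancing
under adversarial arrival order, with near-optimal requirements on the budgets
and the makespan. Their proof simulates random-order algorithms on the samples
and transfers the guarantees through tangent martingales.

We give a short, self-contained proof of their main theorems, with explicit
constants, and of their guarantee for mixed packing-covering. For each arriving
request, our algorithm draws a fresh random half of the samples, adds the
request, and follows the offline LP solution of this instance. The analysis
needs only double counting, Jensen's inequality, and the Chernoff bound for
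independent variables. It uses no random-order algorithm, no martingale, and no
estimate of the optimum.
\end{abstract}

\section{Introduction}

In online allocation, $n$ requests compete for $m$ resources, and each request
has to be served before the next one is seen. \emph{Online Resource Allocation}
asks for the largest total value within given resource budgets. \emph{Online
Load Balancing} asks for the smallest makespan. Neither problem has a
$(1\pm\eps)$-competitive algorithm in the worst case. Both do when arrivals are
in random order and the budgets or the makespan are large~\cite{KRTV18,GM16}.
Two models keep the order adversarial and give the algorithm some data instead.

\paragraph{(i) Single-sample prophet model (\sspi).}
The requests come from unknown independent distributions, and the algorithm sees
one sample of each in advance. Ghuge, Singla, and Wang~\cite{GSW25} obtained a
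$(1-\eps)$-approximation for resource allocation with budgets
$\Omega(\eps^{-6}\log^4(nm/\eps))$.

\paragraph{(ii) \psample{} model.}
The requests are arbitrary, and the algorithm sees a random $p$-fraction of them
in advance. Load balancing in this model was studied by Argue, Frieze, Gupta, and
Seiler~\cite{AFGS22} and by Gupta and Molinaro~\cite{GM26}.

\medskip
Faw, Singla, and Wang~\cite{FSW26} obtained near-optimal bounds in both models.
They work in a common generalization, the \preview{} model
(Definition~\ref{def:preview}), and reduce it to the random-order model. Their
argument thus has two layers: the analysis of a random-order algorithm for each
problem, and a martingale comparison of its run on the samples with the real
run. This suggests a question.
\begin{quote}
\emph{Can the same bounds be obtained directly from the offline problem?}
\end{quote}

\subsection{Main Results}

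We show that they can, by giving a new proof of the following theorem.

\begin{Theorem}[Main results for the \preview{} model]\label{thm:main}
Let $\eps,\delta\in(0,1)$ and $p\in(0,1]$, and let $\opt$ be the expected
hindsight optimum, either fractional or integral. In the \preview{} model:
\begin{enumerate}
\item If every budget satisfies $B_j\ge 20p^{-1}\eps^{-2}\ln(m/\eps)$, then some
online resource allocation algorithm always respects the budgets and has
expected value at least $(1-8\eps)\opt$.
\item If $\opt\ge 20p^{-1}\eps^{-2}\ln(2m/\delta)$, then some online generalized
load balancing algorithm has makespan at most $(1+6\eps)\opt$ with probability
at least $1-\delta$.
\end{enumerate}
\end{Theorem}

The case $p=1$ is Theorem~1.1 of~\cite{FSW26} (\sspi), and the case of
deterministic requests is their Theorem~1.2 (\psample).
Theorem~\ref{thm:pc} below also recovers their guarantee for mixed
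packing-covering. Our algorithms make integral decisions and solve one LP per
request. The load balancing algorithm does not need to know $\eps$, $\delta$, or
$\opt$.

We do not reprove the lower bounds of~\cite{FSW26} or its black-box statements
about random-order algorithms, which our route bypasses. Since we reuse each
sample many times, we also do not obtain its extension to one pricing query per
sample.

\subsection{Our Techniques}

Consider resource allocation in the \sspi{} model, with samples $z_1,\dots,z_n$
and budget $B$ for every resource.

\paragraph{A fresh half for every request.}
When request $t$ arrives, put each index other than $t$ into a set $T$ with
probability $1/2$. Solve the offline LP, with budgets slightly below $B/2$, on
the samples in $T$ together with the new request. Serve the request as this
solution does. The LP is distributed like a random half of a true instance, so
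the expected value is nearly optimal. The difficulty is that different requests
follow different LP solutions, and these could jointly overload a resource.

\paragraph{Averaging over the halves.}
Fix $T$, and regard it as a rule for serving any one request outside $T$. The
samples outside $T$ are independent test cases for this rule. By a Chernoff
bound, the total load $H^T$ that the rule gives them is a good estimate of its
true expected load. For a single $T$ we have no control over $H^T$, whose terms
come from different LPs. Its \emph{average} over $T$, however, is a sum over
pairs $(T,i)$ with $i\notin T$. Collect the pairs with the same union
$U=T\cup\{i\}$. They all refer to one LP, and their loads add up to the load of
its solution. So the average of $H^T$ obeys the LP's budget for \emph{every}
sample. By Jensen's inequality, the Chernoff bound survives the averaging. The
averaged rule is exactly our algorithm, because each request draws its own $T$.

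This argument (Lemma~\ref{lem:transfer}) holds for an arbitrary offline solver.
It replaces both the random-order analyses and the tangent-sequence analysis
used in~\cite{FSW26}.

\paragraph{Extension to the \preview{} model.}
We distribute the unsampled indices at random among the sampled ones, so that
each sample represents a group of about $1/p$ requests. Given the groups, the
samples are independent, and the same argument applies with weights. No
inequality for sampling without replacement is needed.

\subsection{Further Related Work}

\paragraph{Online allocation from samples.}
We take two ideas from~\cite{FSW26}. One is to make the tentative decisions
independent given the samples. The other is to bound the value lost to budget
exhaustion by scaling the lost decisions up to a feasible fluid solution
(Lemma~\ref{lem:blocked}). Following the LP solution on a random subinstance
that contains the current request is the method of Kesselheim, Radke, T\"onnis,
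and V\"ocking~\cite{KRTV18} for random order; see~\cite{KNR22} for related
algorithms with a sample. Chawla and Dang~\cite{CD26} and Cristi and
Zhang~\cite{CZ26} call an offline algorithm on a freshly resampled profile for
each buyer, and obtain constant factors for combinatorial auctions.

\paragraph{Bagging and cross-validation.}
In learning terms, our algorithm is a subsampled form of bagging~\cite{Bre96},
and $H^T$ is a hold-out estimate. Averaging a bound over data splits by
convexity goes back to Hoeffding's treatment of $U$-statistics~\cite{Hoe63}.
Blum, Kalai, and Langford~\cite{BKL99} applied it to cross-validation, and
Cornec~\cite{Cor10} to subsampled bagging. Aden-Ali, Cherapanamjeri, Shetty, and
Zhivotovskiy~\cite{ACSZ23} turn leave-one-out bounds into high-probability
bounds by a martingale argument over prefixes. Our contribution is to combine
the averaging argument with the observation that, for an allocation rule, the
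averaged hold-out estimate is the load of an offline solution. We do not use any
result of these papers as a black box.

\section{Model and Preliminaries}

We identify each decision with the vector of its effects.

\begin{Definition}[Online Allocation problem]
A \emph{request} $\gamma$ is a finite nonempty set of vectors, called
\emph{decisions}. The coordinates $j\in[m]$ of a decision lie in $[0,1]$ and are
its \emph{loads}. Requests $\gamma_1,\dots,\gamma_n$ arrive in order, and the
algorithm picks a decision from each on arrival.
\begin{itemize}
\item \textbf{Resource Allocation.} Decisions have an extra coordinate $0$, their
\emph{value}, which is nonnegative and may be arbitrarily large. Every request
contains the null decision $\mathbf 0$. The total value is maximized, subject to
total load at most $B_j$ on each $j\in[m]$.
\item \textbf{Generalized Load Balancing.} The \emph{makespan}, which is the
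largest total load on a coordinate, is minimized.
\item \textbf{Packing-Covering.} The set $[m]$ is partitioned into $P$ and $C$.
The total load should be at most $B_j$ for $j\in P$ and at least $B_j$ for
$j\in C$.
\end{itemize}
\end{Definition}

Multiplying each load coordinate $j$ by $B/B_j\le1$, where $B=\min_j B_j$, lets
us assume that \emph{all $B_j$ equal $B$}. We also assume that $\opt$ is finite.

\begin{Definition}[\preview{} model \cite{FSW26}]\label{def:preview}
The requests $\gamma_t\sim\D_t$ are independent, and the distributions are
unknown. Before they arrive, the algorithm receives $n$, a uniformly random set
$S\subseteq[n]$ of size $s=pn$, and an independent sample
$\tilde\gamma_t\sim\D_t$ for each $t\in S$.
\end{Definition}

A \emph{fractional decision} for $\gamma$ is a point of the convex hull
$\conv(\gamma)$. To \emph{round} it is to draw a random decision from $\gamma$
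with that mean. A \emph{policy} $x$ specifies a fractional decision
$x_t(\gamma)\in\conv(\gamma)$ for every $t$ and $\gamma$. Its \emph{mean} is the
vector $\mu(x)=\sum_t\E[x_t(\gamma_t)]$. If $(X_t)_t$ is a hindsight optimal
solution, then $x^*_t(\gamma)=\E[X_t\mid\gamma_t=\gamma]$ is a policy, and
\begin{equation}\label{eq:star}
\textstyle\mu(x^*)=\E\big[\sum_t X_t\big].
\end{equation}

We use one concentration inequality. If $X$ is a sum of independent random
variables in $[0,b]$ and $|\kappa|\le1/b$, then
\begin{equation}\label{eq:chernoff}
\E[e^{\kappa X}]\le\exp\big((\kappa+b\kappa^2)\,\E[X]\big).
\end{equation}
Indeed, $e^u\le1+u+u^2$ for $|u|\le1$, so each summand $Y$ satisfies
$\E[e^{\kappa Y}]\le1+(\kappa+b\kappa^2)\E[Y]\le e^{(\kappa+b\kappa^2)\E[Y]}$.
Throughout the paper we set
\[
b=4/p\qquad\text{and}\qquad\lambda=\eps/(5b)=\eps p/20 .
\]

\section{Online-History Independence via Random Halves}\label{sec:framework}

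Our algorithm has an offline phase and an online phase.

\paragraph{(1) Grouping the requests.}
Fix sizes $w_1,\dots,w_s\in\{\lfloor1/p\rfloor,\lceil1/p\rceil\}$ with sum $n$,
and note that $2w_i\le b$. List $S$ in uniformly random order as
$r_1,\dots,r_s$. Form groups $G_1,\dots,G_s$ by putting $r_i$ in $G_i$ and
distributing $[n]\setminus S$ uniformly at random subject to $|G_i|=w_i$. Write
$z_i=\tilde\gamma_{r_i}$ and $z=(z_1,\dots,z_s)$.

\begin{Observation}\label{obs:groups}
Given the groups, the pairs $(r_i,z_i)$ are independent and $r_i$ is uniform in
$G_i$. In particular, $z_i$ has law $\frac1{w_i}\sum_{t\in G_i}\D_t$.
\end{Observation}
\begin{proof}
Each ordered partition of $[n]$ into parts of sizes $w_1,\dots,w_s$, with one
marked element per part, arises from exactly one choice of $S$, its order, and
the distribution of the rest. These choices are equally likely. So, given the
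partition, all choices of marked elements are equally likely.
\end{proof}

\emph{From now on we condition on the groups.} This does not affect the online
requests, which remain independent of each other and of the samples. All our
bounds hold for every grouping.

\paragraph{(2) Serving a request.}
An \emph{offline solver} $\A$ is any deterministic map that takes requests
$y_U=(y_i)_{i\in U}$, indexed by a set $U\subseteq[s]$, and returns fractional
decisions $\A_i(y_U)\in\conv(y_i)$ for $i\in U$. The \emph{total} of a solution
$(X_i)_{i\in U}$ is the vector $\sum_{i\in U}2w_iX_i$. The weight $2w_i$ reflects
that a sample represents $w_i$ requests and is used half of the time. For
$i\notin T$, we write $\A_i(z_T,\gamma)$ for the output at index $i$ when the
input has $z_\ell$ at each $\ell\in T$ and $\gamma$ at $i$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1: Allocation via Random Halves.}
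When $\gamma_t$ arrives, with $t\in G_i$:
\begin{enumerate}
\item Draw a fresh uniformly random subset $T$ of $[s]\setminus\{i\}$.
\item Round $\A_i(z_T,\gamma_t)$, using fresh coins, to get the
\emph{tentative decision} $\theta_t\in\gamma_t$.
\end{enumerate}
\end{minipage}}
\end{center}

We compare this algorithm with the solver's output on a uniformly random subset
$U\subseteq[s]$, drawn independently of everything else. Define the vectors
\[
\On=\sum_{t\in[n]}\theta_t,\qquad
\Off=\sum_{i\in U}2w_i\,\A_i(z_U),\qquad
H=\E[\Off\mid z].
\]

\begin{Lemma}[Transfer]\label{lem:transfer}
For every solver, $\E[\On]=\E[\Off]$, and every load coordinate $j\in[m]$
satisfies
\[
\E\big[e^{\lambda(\On_j-(1+\eps)H_j)}\big]\le1
\qquad\text{and}\qquad
\E\big[e^{\lambda((1-\eps)H_j-\On_j)}\big]\le1 .
\]
\end{Lemma}
\begin{proof}
Let $M=\E[\On\mid z]$. For each fixed $T\subseteq[s]$, define
\[
H^T=\sum_{i\notin T}2w_i\,\A_i(z_T,z_i)
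\qquad\text{and}\qquad
M^T=\E[H^T\mid z_T]
=2\sum_{i\notin T}\sum_{t\in G_i}\E[\A_i(z_T,\gamma_t)\mid z_T],
\]
where the last equality is Observation~\ref{obs:groups}. We claim that
\begin{equation}\label{eq:count}
2^{-s}\sum_{T}H^T=H\qquad\text{and}\qquad 2^{-s}\sum_T M^T=M .
\end{equation}
For the first identity, reindex the pairs $(T,i)$ with $i\notin T$ by
$U=T\cup\{i\}$ and $i\in U$; then $\A_i(z_T,z_i)=\A_i(z_U)$. For the second, a
request $t\in G_i$ uses each $T\not\ni i$ with probability $2\cdot2^{-s}$, so
its terms add up to $\E[\theta_t\mid z]$. Taking expectations in
\eqref{eq:count} gives $\E[\On]=\E[\Off]$, since $\E[M^T]=\E[H^T]$.

Now let $\kappa\in\{\lambda,-\lambda\}$, and put $\alpha=\kappa+b\lambda^2$ and
$\rho=\kappa+5b\lambda^2=\kappa+\eps\lambda$. The two claimed inequalities are
the two cases of $\E[e^{\kappa\On_j-\rho H_j}]\le1$. Note that
$|\rho|\le2\lambda\le1/b$, and hence $\rho-b\rho^2\ge\alpha$. Given $z$, the
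decisions $\theta_t$ are independent. Given $z_T$, the summands of $H^T_j$ are
independent and lie in $[0,b]$. So \eqref{eq:chernoff} yields
\[
\E[e^{\kappa\On_j}\mid z]\le e^{\alpha M_j}
\qquad\text{and}\qquad
\E[e^{-\rho H^T_j}\mid z_T]\le e^{-\alpha M^T_j}.
\]
Apply the first bound, then \eqref{eq:count} with Jensen's inequality, and then
the second bound:
\[
\E\big[e^{\kappa\On_j-\rho H_j}\big]
\le\E\big[e^{\alpha M_j-\rho H_j}\big]
\le2^{-s}\sum_T\E\big[e^{\alpha M^T_j-\rho H^T_j}\big]
\le1.\qedhere
\]
\end{proof}

It remains to show that a good solver does well on $z_U$. We compare it with the
solution that applies a policy $x$ to each sample. The total of that solution is
\[
\Rf=\sum_{i\in[s]}R_i,\qquad\text{where}\quad
R_i=2w_i\,\one[i\in U]\,x_{r_i}(z_i).
\]
By Observation~\ref{obs:groups}, the $R_i$ are independent and
$\E[R_i]=\sum_{t\in G_i}\E[x_t(\gamma_t)]$, so $\E[\Rf]=\mu(x)$. Their loads lie
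in $[0,b]$, so for $j\in[m]$, \eqref{eq:chernoff} gives
\begin{equation}\label{eq:ref}
\E[e^{\lambda\Rf_j}]\le e^{\lambda(1+\eps)\mu_j(x)}
\qquad\text{and}\qquad
\E[e^{-\lambda\Rf_j}]\le e^{-\lambda(1-\eps)\mu_j(x)}.
\end{equation}

\section{Applications to Resource Allocation}

We may assume $\eps<1/8$, as otherwise null decisions prove
Theorem~\ref{thm:main}(1). The assumption on the budgets gives
$me^{-\lambda\eps B}\le\eps$. In particular $\lambda\eps B\ge1$, which implies
$\lambda B\ge1$ and $\eps B\ge b\ge1$. Our benchmark is the \emph{fluid optimum}
\[
\fluid=\sup\{\mu_0(x):x\text{ is a policy with }\mu_j(x)\le B
\text{ for all }j\in[m]\}.
\]
By \eqref{eq:star}, $\fluid\ge\opt$. Also $\fluid\le n\,\opt<\infty$, because any
single decision fits the budgets.

\paragraph{Algorithm.}
Let $\A$ maximize the value of the total, subject to each load of the total
being at most $(1-3\eps)B$. This is an LP, and the zero solution is feasible.
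Run Algorithm~1 with this solver. Call $t$ \emph{blocked} if
$\sum_{t'<t}\theta_{t',j}>B-1$ for some $j\in[m]$. Take the null decision if $t$
is blocked, and take $\theta_t$ otherwise. The unblocked requests form a prefix,
and the last of them adds at most $1$ to loads of at most $B-1$. So the budgets
are always respected.

\begin{Theorem}\label{thm:ra}
The value $\alg$ collected by this algorithm satisfies
$\E[\alg]\ge(1-8\eps)\fluid$.
\end{Theorem}

Since $\alg=\On_0-\sum_t\theta_{t,0}\one[t\text{ blocked}]$ and
$\E[\On_0]=\E[\Off_0]$, this theorem, and with it Theorem~\ref{thm:main}(1),
follows from the next two lemmas.

\subsection{Bounding the Tentative Value}

\begin{Lemma}\label{lem:value}
$\E[\Off_0]\ge(1-7\eps)\fluid$.
\end{Lemma}
\begin{proof}
Let $x'$ be a policy with $\mu_j(x')\le B$ for all $j\in[m]$. Then
$x=(1-6\eps)x'$ is also a policy, since every request contains $\mathbf 0$.
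Define $R_i$ and $\Rf$ using $x$. As $(1+\eps)(1-6\eps)\le1-5\eps$, Markov's
inequality and \eqref{eq:ref} give
\[
\Pr\big[\exists j\in[m]:\Rf_j>(1-4\eps)B\big]\le me^{-\lambda\eps B}\le\eps .
\]
Call $i$ \emph{safe} if $\sum_{\ell\ne i}R_{\ell,j}\le(1-4\eps)B$ for all
$j\in[m]$. This event is independent of $R_i$ and has probability at least
$1-\eps$. Assign $x_{r_i}(z_i)$ to each safe $i\in U$ and $\mathbf 0$ to the
rest of $U$. This solution is feasible for the solver's LP: if any index is
safe, then $\Rf_j\le(1-4\eps)B+b\le(1-3\eps)B$ for all $j\in[m]$. Hence
\[
\E[\Off_0]\ge\sum_i\Pr[i\text{ safe}]\,\E[R_{i,0}]
\ge(1-\eps)(1-6\eps)\mu_0(x')\ge(1-7\eps)\mu_0(x').
\]
Taking the supremum over $x'$ finishes the proof.
\end{proof}

\subsection{Bounding the Blocked Value}

Blocking may be correlated with high values, so it is not enough to show that it
is rare. As in~\cite{FSW26}, we also bound the load of the blocked decisions and
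compare them with $\fluid$.

\begin{Lemma}\label{lem:blocked}
$\E\big[\sum_t\theta_{t,0}\one[t\textup{ blocked}]\big]\le\eps\,\fluid$.
\end{Lemma}
\begin{proof}
Let $L=\max_{j\in[m]}\On_j$, $u=L-(1-\eps)B$, and $W=e^{\lambda u}$. The solver
ensures $H_j\le(1-3\eps)B$, so $(1+\eps)H_j\le(1-2\eps)B$. By
Lemma~\ref{lem:transfer}, $\E[W]\le me^{-\lambda\eps B}\le\eps$. If some request
is blocked, then $L>B-1\ge(1-\eps)B$, so $u\ge0$. In that case $W\ge1$ and
$L\le B+u\le B(1+\lambda u)\le BW$. Therefore
\begin{equation}\label{eq:blocked}
\Pr[t\text{ blocked}]\le\eps\quad(t\in[n]),
\qquad
\E\Big[\sum_t\theta_{t,j}\one[t\text{ blocked}]\Big]\le\eps B\quad(j\in[m]).
\end{equation}
Define
$y_t(\gamma)=\eps^{-1}\,\E[\theta_t\one[t\text{ blocked}]\mid\gamma_t=\gamma]$.
Whether $t$ is blocked depends only on the samples and on the earlier requests
and coins, so it is independent of $\gamma_t$. Thus $y_t(\gamma)$ is a
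nonnegative combination of decisions in $\gamma$, with total weight
$\eps^{-1}\Pr[t\text{ blocked}]\le1$. Since $\mathbf 0\in\gamma$, it follows
that $y$ is a policy. By \eqref{eq:blocked}, $\mu_j(y)\le B$ for all $j\in[m]$.
Hence $\mu_0(y)\le\fluid$, which is the claim.
\end{proof}

\section{Applications to Load Balancing and Mixed Packing-Covering}

In this section the algorithm takes every tentative decision, so its load vector
is $\On$.

\subsection{Packing-Covering Multiple-Choice LPs}

The following theorem recovers \cite[Corollary~5.4]{FSW26}, where there are $m$
constraints of each kind rather than $m$ in all. Its hypothesis says that the
fluid LP is feasible.

\begin{Theorem}\label{thm:pc}
Let $\eps,\delta\in(0,1)$ and $B\ge20p^{-1}\eps^{-2}\ln(2m/\delta)$. Suppose
that some policy $x$ has $\mu_j(x)\le B$ for $j\in P$ and $\mu_j(x)\ge B$ for
$j\in C$. Run Algorithm~1 with a solver whose total $Y$ minimizes
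\[
\viol(Y)=\max\big(\{Y_j-B:j\in P\}\cup\{B-Y_j:j\in C\}\big).
\]
Then, with probability at least $1-\delta$, we have $\On_j\le(1+6\eps)B$ for all
$j\in P$ and $\On_j\ge(1-4\eps)B$ for all $j\in C$.
\end{Theorem}
\begin{proof}
Define $\Rf$ using $x$. Jensen's inequality for the convex function
$e^{\lambda\viol(\cdot)}$, the optimality of the solver, and \eqref{eq:ref}
summed over the $m$ constraints give, in turn,
\[
\E\big[e^{\lambda\viol(H)}\big]\le\E\big[e^{\lambda\viol(\Off)}\big]
\le\E\big[e^{\lambda\viol(\Rf)}\big]\le me^{\lambda\eps B}.
\]
By Markov's inequality, $\viol(H)\le2\eps B$ except with probability
$me^{-\lambda\eps B}\le\delta/2$. By Lemma~\ref{lem:transfer}, Markov's
inequality, and a union bound, we also have
\[
\On_j\le(1+\eps)H_j+\eps B\quad(j\in P),\qquad
\On_j\ge(1-\eps)H_j-\eps B\quad(j\in C),
\]
except with probability $me^{-\lambda\eps B}\le\delta/2$. The theorem follows,
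since $(1+\eps)(1+2\eps)+\eps\le1+6\eps$ and
$(1-\eps)(1-2\eps)-\eps\ge1-4\eps$.
\end{proof}

\subsection{Generalized Load Balancing}

\begin{Corollary}[Theorem~\ref{thm:main}(2)]
Run Algorithm~1 with a solver that minimizes the largest load of its total. If
$\opt\ge20p^{-1}\eps^{-2}\ln(2m/\delta)$, then the makespan is at most
$(1+6\eps)\opt$ with probability at least $1-\delta$.
\end{Corollary}
\begin{proof}
Apply Theorem~\ref{thm:pc} with $P=[m]$, $C=\emptyset$, and $B=\opt$. By
\eqref{eq:star}, $\mu_j(x^*)$ is the expected load on $j$ in the hindsight
optimum, which is at most $\opt$. Moreover $\viol(Y)=\max_jY_j-\opt$, so the
solver minimizes $\viol$ without knowing $\opt$.
\end{proof}

{\small
\begin{thebibliography}{KRTV18}

\bibitem[ACSZ23]{ACSZ23}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy.
Optimal PAC bounds without uniform convergence. arXiv:2304.09167, 2023.

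\bibitem[AFGS22]{AFGS22}
C.~J. Argue, A.~Frieze, A.~Gupta, and C.~Seiler.
Learning from a sample in online algorithms. In \emph{NeurIPS}, 2022.

\bibitem[BKL99]{BKL99}
A.~Blum, A.~Kalai, and J.~Langford.
Beating the hold-out: Bounds for $K$-fold and progressive cross-validation.
In \emph{COLT}, pages 203--208, 1999.

\bibitem[Bre96]{Bre96}
L.~Breiman. Bagging predictors. \emph{Machine Learning}, 24(2):123--140, 1996.

\bibitem[CD26]{CD26}
S.~Chawla and T.~Dang.
A constant-factor single-sample prophet inequality for subadditive valuations.
arXiv:2611.31685, 2026.

\bibitem[Cor10]{Cor10}
M.~Cornec. Estimating subagging by cross-validation. arXiv:1011.5142, 2010.

\bibitem[CZ26]{CZ26}
A.~Cristi and J.~Zhang.
An optimal single-sample prophet inequality for XOS valuations.
arXiv:2612.38511, 2026.

\bibitem[FSW26]{FSW26}
M.~Faw, S.~Singla, and Y.~Wang.
Online allocation using few samples. arXiv:2609.17343, 2026.

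\bibitem[GM16]{GM16}
A.~Gupta and M.~Molinaro.
How the experts algorithm can help solve LPs online.
\emph{Mathematics of Operations Research}, 41(4):1404--1431, 2016.

\bibitem[GM26]{GM26}
A.~Gupta and M.~Molinaro. In \emph{SODA}, 2026. Cited as described
in~\cite{FSW26}.

\bibitem[GSW25]{GSW25}
R.~Ghuge, S.~Singla, and Y.~Wang.
Single-sample and robust online resource allocation. In \emph{STOC}, 2025.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[KNR22]{KNR22}
H.~Kaplan, D.~Naori, and D.~Raz.
Online weighted matching with a sample. In \emph{SODA}, 2022.

\bibitem[KRTV18]{KRTV18}
T.~Kesselheim, K.~Radke, A.~T\"onnis, and B.~V\"ocking.
Primal beats dual on online packing LPs in the random-order model.
\emph{SIAM Journal on Computing}, 47(5):1939--1964, 2018.

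\end{thebibliography}
}

\end{document}
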